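# The Possible Shapes of Identified Sets for Regressions with MNAR Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are missing not at random and each missing value is confined to an interval, least-squares coefficients are identified only up to a set, which need not be convex. This paper asks which sets occur. The identified set of the full coefficient vector is always contractible. For a subvector, little more than connectedness survives: every compact polyhedron with connected and dense interior, whatever its holes, is *exactly* the identified set of $k$ coefficients in some regression. One finite data table, with at most one missing entry per row, realizes it both as an empirical completion set and as a population set. The Hausdorff limits of subvector identified sets are precisely the connected compact sets. For $k\ge2$, approximating all of those in the unit cube within $\varepsilon$ takes a number of incomplete covariates of exact order $\varepsilon^{-k}$. The zonotope reported by a Hadamard sensitivity analysis can be prescribed separately, anywhere inside the polyhedron. Circles and all compact star-shaped sets remain limits when the covariates are nearly orthonormal and the intervals are narrow.

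## 1 Introduction

In the classification that goes back to Rubin (1976), data are missing not at random (MNAR) when missingness may depend on the unobserved values. If such covariates are only known to lie in given intervals, the best linear predictor is identified up to a set. This set was studied by Horowitz and Manski (2006) and characterized through Aumann expectations by Beresteanu, Molchanov and Molinari (2011). Conditional moment models (Aucejo, Bugni and Hotz, 2017; Fankhauser and Peled, 2026) define a different set and are not considered here.

Dunias (2026) bounds the Hausdorff distance between the identified set and the set of fits over all completions of a sample. That paper notes that the identified set can be non-convex. It then looks for situations in which the set is close to a zonotope, so that a factorial design in the style of Battey and Cox (2023) could recover it. We ask what the set can look like in general.

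With interval outcomes and observed covariates, the set is convex (Beresteanu and Molinari, 2008). With interval covariates, non-convex examples are known (Černý, Antoch and Hladík, 2013), but we know of no earlier example with a hole. The closest realization theorem is that of Alefeld, Kreinovich and Mayer (1998), who obtain arbitrary semialgebraic sets as projections of solution sets of interval linear systems. Their uncertain entries are tied by linear relations, and values that make the system unsolvable are discarded. Missing covariates offer neither device, since the entries vary independently and every completion produces a fit. Fernando and Ueno (2023) represent polyhedra as polynomial images of a ball. They may choose the polynomial freely, whereas a least-squares fit is a rational function of degree at most two in each missing entry.

Our construction starts from two known ideas. A generalized ridge fit is a weighted average of all subset regressions (Leamer and Chamberlain, 1976). Ridge fits on nearly coincident features behave like polynomial fits (Barthelmé et al., 2023). We show that on a Vandermonde design *all* choices of the ridge penalties keep the fit near one polygonal path. The path can be made to touch prescribed points exactly, and convex pieces are then attached along it, in the spirit of Fernando and Ueno.

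There are four contributions. First, we give necessary conditions on identified sets. Second, we realize exactly every polyhedron with connected and dense interior, which determines the homotopy types that finite data can produce. Third, we characterize the Hausdorff limits of identified sets and find how many incomplete covariates an approximation needs. Fourth, we show how little is implied by two-level designs, by varying the interval width, or by near-orthonormality.

Section 2 sets up the model and Section 3 gives the necessary conditions. Section 4 contains the realization theorems, and Section 5 turns to sensitivity analysis. The proofs are in Appendices A–C.

## 2 Mathematical formulation

### 2.1 Population target and assumptions

Let $X\in\mathbb R^p$ be the covariates, $Y$ the response and $M\in\{0,1\}^p$ the missingness indicator. The observation $O=(X^{\rm obs},Y,M)$ has law $P_{\rm obs}$. A missing $X_j$ lies in a fixed compact interval $I_j$, so $O$ determines a box $\mathbf X(O)$ of completions. A complete-data law is *admissible* if it induces $P_{\rm obs}$ and has $X\in\mathbf X(O)$ almost surely. Put

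$$
\mathcal K=\{(\mathbb E_P[XX^T],\mathbb E_P[XY]):P\text{ admissible}\},\qquad
\mathcal B^*=\{\Sigma^{-1}\gamma:(\Sigma,\gamma)\in\mathcal K\}.
$$

The identified set $\mathcal B^*_k$ of the first $k$ coefficients is the projection of $\mathcal B^*$ on $\mathbb R^k$.

**Assumption 2.1 (Envelope and positive-definiteness).** The variable $\sup_{z\in\mathbf X(O)}(\|z\|^2+|Y|\|z\|)$ is integrable. For some $\kappa>0$, every $(\Sigma,\gamma)\in\mathcal K$ satisfies $\Sigma\succeq\kappa I$.

This assumption is in force throughout, and all our constructions satisfy it. After an independent uniform variable is adjoined to $O$, the set $\mathcal K$ is an Aumann expectation on a non-atomic space. It is therefore compact and convex (Molchanov, 2005; Dunias, 2026, Section 3).

### 2.2 Data tables and their completions

A *table* is a finite list of observations. Its completion set $\widehat{\mathcal B}$ consists of the least-squares fits obtained by giving each missing entry one value in its interval. Its population set $\mathcal B^*$ is that of its empirical law, under which a missing entry may also be random. Thus $\widehat{\mathcal B}\subseteq\mathcal B^*$.

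We specify rows by their residuals. Any affine function of $\beta$ is the residual of a complete row. A row with one missing entry $x$, in column $j$, has residual $r(x,\beta)=r_0(\beta)-x\beta_j$, where $r_0$ is affine and does not involve $\beta_j$. If the entry is random with mean $x$ and variance $\nu$, its expected squared residual is

$$
r(x,\beta)^2+\nu\beta_j^2. \tag{2.1}
$$

A table is *simple* if each row has at most one missing entry and all intervals equal $[-1,1]$. Its *vertex imputations* set every missing entry to $\pm1$, and its *midpoint imputation* sets them all to zero. A table *realizes* $A\subset\mathbb R^k$ if its first $k$ covariates are never missing and

$$
\widehat{\mathcal B}_k=\mathcal B^*_k=A .
$$

Dunias (2026) takes $P_{\rm obs}$ non-atomic. Nothing is lost by working with tables.

**Lemma 2.2 (Removal of atoms).** For every table with at most one missing entry per row, there is a bounded non-atomic law, with additional fully observed covariates, that has the same set $\mathcal B_k^*$.

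*Proof: Appendix A.1.*

## 3 Restrictions on the identified set

The set $\mathcal B^*$ consists of the minimizers of a convex family of quadratic risks, so it is a Pareto set. The next result is the expected analogue of the contractibility theorem of Peleg (1972); see also Hamada et al. (2020). It is included for contrast with Section 4.

**Theorem 3.1 (The full vector).** The set $\mathcal B^*$ is a retract of $\mathbb R^p$. In particular, it is contractible.

*Proof: Appendix A.2.*

A *continuum* is a non-empty compact connected set, and a *polyhedron* is a non-empty finite union of closed simplices. Relative interiors are taken in the affine hull. A covariate is *incomplete* if it is missing with positive probability.

**Proposition 3.2 (Subvectors).** The set $\mathcal B_k^*$ is a continuum. Moreover:

1. If at most $m$ covariates are incomplete, any two points of $\mathcal B^*_k$ are joined within it by a curve whose coordinates are ratios of polynomials of degree at most $2m$.
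2. If $\mathcal B_k^*$ is a polyhedron, its relative interior is dense in it.

*Proof: Appendix A.3.*

## 4 Realization of prescribed sets

### 4.1 Exact realization

The main result is close to a converse of Proposition 3.2.

**Theorem 4.1 (Exact realization of polyhedra).** Let $A\subset\mathbb R^k$ be a polyhedron whose relative interior is connected and dense in $A$. Then a simple table realizes $A$. Consequently, $A=\mathcal B_k^*$ for some bounded non-atomic observed-data law.

*Proof: Appendix B.5.*

For example, any finite union of pixels that is connected through shared edges is the sharp identified set of two regression coefficients. Any polyhedral tube around a knot is the sharp identified set of three.

The construction has three steps.

- A row that is zero except for a missing entry $x_i$ acts as a ridge penalty $x_i^2\beta_i^2$. On a Vandermonde design with close nodes, any $l$ columns span almost the same space. Whatever the penalties, the fit then stays near one polygonal path.
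- The leading deviation at a vertex of this path involves only the two adjacent edges. If the image of the path doubles back there, the fits form a spike whose tip can be placed exactly.
- Further rows attach parallelepipeds whose sizes vary along the path. Each reaches full size at one tip, and together they cover $A$.

**Corollary 4.2 (Homotopy types).** The homotopy types of the sets $\mathcal B^*_k$ arising from tables, for all $k$, are exactly those of finite connected simplicial complexes. The same holds for $\widehat{\mathcal B}_k$.

*Proof: Appendix B.5.*

### 4.2 Hausdorff approximation and its cost

Let $m_k(\varepsilon)$ be the least $m$ such that every continuum in $[0,1]^k$ is within Hausdorff distance $\varepsilon$ of some $\mathcal B_k^*$ with at most $m$ incomplete covariates. The law, the intervals and the number of fully observed covariates are unrestricted.

**Theorem 4.3 (Hausdorff closure and sharp cost).** A non-empty compact subset of $\mathbb R^k$ is a Hausdorff limit of sets $\mathcal B^*_k$ if and only if it is connected. For $k\ge2$ and $0<\varepsilon\le1/60$,

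$$
\frac18(60\varepsilon)^{-k}\le m_k(\varepsilon)\le 2\left\lceil\frac{4\sqrt k}{\varepsilon}\right\rceil^k .
$$

The upper bound is achieved by simple tables in which each incomplete covariate is missing only once.

*Proof: Appendix B.6.*

In the worst case, therefore, an arbitrary law and any number of complete covariates save only a factor depending on $k$.

## 5 Consequences for sensitivity analysis

### 5.1 Hadamard designs

Let $h^{(1)},\dots,h^{(N)}$ be vertex imputations that form the rows of a design with balanced, orthogonal columns. Dunias (2026, Section 5) approximates $\widehat{\mathcal B}$ by the zonotope

$$
\widehat{\mathcal Z}_{\rm H}=\widehat\beta(0)+\frac12\sum_r[-\tau_r,\tau_r],\qquad
\tau_r=\frac2N\sum_{b=1}^Nh_r^{(b)}\widehat\beta(h^{(b)}).
$$

**Theorem 5.1 (Prescribed zonotope and identified set).** Let $A\subset\mathbb R^k$ be a polyhedron with connected and dense interior. Let $Z\subset\operatorname{int}A$ be a point or a $k$-dimensional zonotope. Some simple table realizes $A$ and has the following properties.

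1. The first $k$ fitted coefficients agree with an affine function on the vertex imputations.
2. For every design as above, the projection of $\widehat{\mathcal Z}_{\rm H}$ on $\mathbb R^k$ equals $Z$.

*Proof: Appendix C.1.*

Even the full factorial design then finds no interaction of any order in these coefficients, and it can report zero sensitivity. This is consistent with Theorem 5.1 of Dunias (2026), whose error term involves second derivatives over the whole cube. That paper warns that two-level designs miss pure quadratic terms. The result above shows that what they miss can have essentially any shape.

### 5.2 Varying the width of the intervals

A sensitivity analysis is often repeated with intervals $[z_j^*-c,z_j^*+c]$ for several half-widths $c$. The resulting sets $\mathcal B^*_k(c)$ are increasing continua. Up to approximation, there is no other restriction.

**Theorem 5.2 (Prescribed sensitivity paths).** Let $A_1\subseteq\dots\subseteq A_R$ be continua in $\mathbb R^k$, let $0<c_1<\dots<c_R$ and let $\varepsilon>0$. There are a table and centers $z_j^*$ such that, for every $r$,

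$$
\widehat{\mathcal B}_k(c_r)=\mathcal B_k^*(c_r),\qquad d_{\rm H}\bigl(\mathcal B_k^*(c_r),A_r\bigr)\le\varepsilon .
$$

*Proof: Appendix C.2.*

### 5.3 Nearly orthonormal covariates

Vandermonde designs are ill-conditioned. Sets far from any zonotope also occur without collinearity, co-missingness or wide intervals.

**Theorem 5.3 (Well-conditioned examples).** Let $A\subset\mathbb R^k$ be a compact star-shaped set or a circle, and let $\varepsilon>0$. There is a table with at most one missing entry per row such that:

1. all intervals lie in $[-\varepsilon,\varepsilon]$;
2. $\|\Sigma-I\|_{\rm op}\le\varepsilon$ throughout $\mathcal K$;
3. both $\widehat{\mathcal B}_k$ and $\mathcal B_k^*$ are within Hausdorff distance $\varepsilon$ of $A$.

*Proof: Appendix C.3.*

In these examples, other coefficients are much larger than the first $k$.

## 6 Discussion

Convexity of the moment set prevents holes in the identified set of the full vector. It imposes almost nothing beyond connectedness on the subvectors that are usually reported. A method that relies on their convexity, star-shapedness or closeness to a zonotope needs assumptions beyond interval restrictions and positive-definiteness.

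These are worst-case results, with $p$ growing with the complexity of the shape, and they do not describe typical data. Three questions remain open. We do not know which curved boundaries occur exactly, or which connected polyhedra with disconnected interior occur. We also do not know whether Theorem 5.3 extends to all continua.

## Appendix A. Proofs for the restrictions

### A.1 Proof of Lemma 2.2

Let the table have $n$ rows. Draw a row $i$ uniformly and an independent $\xi$ uniform on $[-1,1]$. Append the $n$ observed covariates $\xi e_i$, with coefficients $\omega_1,\dots,\omega_n$. This law is bounded and non-atomic.

Fix an admissible law. Given row $i$, let its missing entry, in column $j$, have mean $x$, variance $\nu$ and covariance $\chi$ with $\xi$. For a complete row put $\nu=\chi=0$. The expected squared residual of the row is

$$
r(x,\beta)^2+(\nu-3\chi^2)\beta_j^2+\tfrac13(\omega_i+3\chi\beta_j)^2 .
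$$

By Cauchy–Schwarz, $0\le\nu-3\chi^2\le\nu$. Shrinking the entry towards its mean shows that $\nu-3\chi^2$ is an admissible variance for the mean $x$. Minimizing over $\omega$ therefore leaves a loss of the original table, by (2.1). Every such loss occurs with $\chi=0$. The display also shows that all Gram matrices are positive definite, and compactness makes this uniform. ∎

### A.2 Proof of Theorem 3.1

For $K=(\Sigma,\gamma)$, put $R_K(b)=b^T\Sigma b-2\gamma^Tb$. Following the contrastive pessimistic rule of Loog (2016), define

$$
\Pi(\beta)=\arg\min_b\max_{K\in\mathcal K}\{R_K(b)-R_K(\beta)\}.
$$

Strong convexity gives uniqueness and

$$
\kappa\|\Pi(\beta)-\Pi(\beta')\|^2\le\max_K|R_K(\beta)-R_K(\beta')|,
$$

so $\Pi$ is continuous. The expression in braces is convex in $b$ and affine in $K$, and $\mathcal K$ is compact and convex. The minimax theorem gives a saddle point $(\Pi(\beta),K)$. Hence $\Pi(\beta)$ minimizes $R_K$ and lies in $\mathcal B^*$.

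If $\beta\in\mathcal B^*$, the maximum is non-negative for every $b$ and vanishes at $b=\beta$. Thus $\Pi(\beta)=\beta$. ∎

### A.3 Proof of Proposition 3.2

The set $\mathcal B^*_k$ is the image of the compact convex set $\mathcal K$ under a continuous rational map $\Psi$, so it is a continuum.

Along a segment in $\mathcal K$, the matrix $\Sigma$ changes only in the $m$ rows and $m$ columns of the incomplete covariates. The vector $\gamma$ changes only in those $m$ rows. Each term of a determinant in Cramer's rule therefore has at most $2m$ non-constant factors, all affine. This proves part 1.

If $\mathcal B_k^*$ is a polyhedron, its relative boundary lies in finitely many hyperplanes of its affine hull. The preimage of each is the zero set of a rational function that does not vanish identically on $\mathcal K$, so it is nowhere dense in $\mathcal K$. Hence $\Psi$ maps a dense subset of $\mathcal K$ into the relative interior. This proves part 2. ∎

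## Appendix B. Proofs for the realization theorems

### B.1 Ridge fits as completions

Let $V$ be an invertible $m\times m$ matrix, $y\in\mathbb R^m$ and $G=V^TV$. For $S\subseteq[m]=\{1,\dots,m\}$, let $f_S$ be the orthogonal projection of $y$ on the span of the columns in $S$. Put $f_\varnothing=0$ and $\det G_{\varnothing\varnothing}=1$. The identity of Leamer and Chamberlain (1976) states that, for $\lambda\in[0,\infty)^m$,

$$
f(\lambda):=V(G+\operatorname{diag}\lambda)^{-1}V^Ty=\frac{\sum_Sw_Sf_S}{\sum_Sw_S},\qquad
w_S=\det G_{SS}\prod_{i\notin S}\lambda_i. \tag{B.1}
$$

To verify it, write

$$
z^Tf(\lambda)=-\det\begin{pmatrix}G+\operatorname{diag}\lambda&V^Ty\\z^TV&0\end{pmatrix}\Big/\det(G+\operatorname{diag}\lambda)
$$

and expand both determinants in $\lambda$.

Dividing the weights by $\prod_i(1+\lambda_i)$ shows that the normalized weights, and hence $f$, extend continuously to $[0,\infty]^m$. We have $f(\lambda)=f_S$ when $\lambda$ is zero on $S$ and infinite elsewhere. Put $F=f([0,\infty]^m)$.

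**Lemma B.1 (Ridge tables).** For every affine map $L:\mathbb R^m\to\mathbb R^d$, a simple table with $m$ missing entries, in distinct columns, realizes $L(F)$. Its first $d$ fitted coefficients equal $L(f_\varnothing)$ at every vertex imputation and $L(f_{[m]})$ at the midpoint.

*Proof.* Scaling $V$ only rescales $\lambda$, so assume $\|G\|_{\rm op}<1$. Put $G'=(I-G)^{-1}G\succ0$ and $\gamma'=(I-G)^{-1}V^Ty$. Use coefficients $(\theta,b)\in\mathbb R^d\times\mathbb R^m$ and three groups of rows:

- $m$ complete rows whose sum of squares is $b^TG'b-2\gamma'^Tb$ plus a constant;
- $m$ rows with residuals $-x_ib_i$, where $x_i$ is missing;
- $d$ complete rows with residual vector $\theta-L\bigl(V(b-\gamma'+G'b)\bigr)$.

The complete rows have full rank, so Assumption 2.1 holds. The last group is always fitted exactly.

At the fit, put $g=\gamma'-G'b$ and $\alpha=b-g$. The normal equations give $g_i=x_i^2b_i$, so $\alpha_i=(1-x_i^2)b_i$. Also $(I-G)g=V^Ty-Gb$, that is, $g=V^Ty-G\alpha$. If all $|x_i|<1$, it follows that

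$$
(G+\operatorname{diag}\lambda)\alpha=V^Ty,\qquad \lambda_i=\frac{x_i^2}{1-x_i^2}.
$$

Hence $\theta=L(f(\lambda))$, and by continuity this holds on the closed cube. A random entry only replaces $x_i^2$ by its mean, which lies in $[0,1]$. The population set is therefore the same. ∎

### B.2 The Vandermonde design

Fix $m$ and take

$$
V_{ri}=(\delta i)^{r-1}\quad(1\le r,i\le m),\qquad y=(1,\dots,1)^T .
$$

Put $v_0=0$, $v_l=e_1+\dots+e_l$ and $\sigma_S=\sum_{i\in S}i$. Let $\pi_l$ be the total normalized weight in (B.1) of the sets of size $l$, with $\pi_{-1}=\pi_{m+1}=0$. The $O$-terms below refer to $\delta\to0$. Their constants may depend on $m$ but not on $\lambda$.

**Lemma B.2 (Concentration on a path).** We have $f_\varnothing=v_0$ and $f_{[m]}=v_m$. For $|S|=l$ with $0<l<m$,

$$
f_S=v_l+\delta\sigma_S(e_l+e_{l+1})+O(\delta^2). \tag{B.2}
$$

If $\lambda\in(0,\infty)^m$ and $l$ maximizes $\pi_l$, then

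$$
\sum_{j>l+1}\pi_j=O(\delta^2)\pi_{l+1},\qquad
\sum_{j<l-1}\pi_j=O(\delta^2)\pi_{l-1},\qquad
\min(\pi_{l-1},\pi_{l+1})=O(\delta). \tag{B.3}
$$

Consequently, for every $\lambda\in[0,\infty]^m$, two consecutive sizes carry all but $O(\delta)$ of the weight. In particular, $F$ lies within $O(\delta)$ of the polygonal path $v_0,\dots,v_m$.

*Proof.* Let $|S|=l\ge1$. Factor the corresponding columns as $\binom IC V_S'$, where $V_S'$ is their top $l\times l$ block. For $s\le l<r$, the entry $C_{rs}$ is the coefficient of $t^{s-1}$ in the remainder of $t^{r-1}$ modulo $\prod_{i\in S}(t-\delta i)$. By homogeneity, it is a constant multiple of $\delta^{r-s}$. The only entry of order $\delta$ is $C_{l+1,l}=\delta\sigma_S$. The projection on these columns is

$$
\binom IC(I+C^TC)^{-1}\begin{pmatrix}I&C^T\end{pmatrix}
=\begin{pmatrix}I&C^T\\C&0\end{pmatrix}+O(\delta^2).
$$

Applying it to $y$ gives (B.2). The same factorization gives

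$$
\det G_{SS}=\delta^{l(l-1)}\{1+O(\delta^2)\}\prod_{i<j,\ i,j\in S}(j-i)^2 .
$$

Thus $\sum_{|S|=l}w_S$ is within constant factors of $\delta^{l(l-1)}E_{m-l}(\lambda)$, where $E_j$ is the $j$th elementary symmetric polynomial. Newton's inequalities imply $E_{j-1}E_{j+1}\le E_j^2$. Therefore

$$
\pi_{j-1}\pi_{j+1}\le C_m\delta^2\pi_j^2\qquad(0<j<m).
$$

At a maximizer $l$, this gives the last claim in (B.3). Since $\pi_{l+1}/\pi_l\le1$, it also gives $\pi_{j+1}/\pi_j\le C_m\delta^2$ for all $j>l$, once $C_m\delta^2\le1$. The same holds to the left of $l$, which proves the first two claims. The consequence extends to $[0,\infty]^m$ by continuity. ∎

### B.3 Touching prescribed points

**Lemma B.3 (Exact tips).** Let $U\subset\mathbb R^d$ be open and connected, and let $u^*\in U$. Suppose each of $q_1,\dots,q_J$ is a boundary point of a non-empty open convex set $U_j\subseteq U$. Then a simple table realizes a set $T$ with

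$$
\{q_1,\dots,q_J\}\subseteq T\subseteq U\cup\{q_1,\dots,q_J\}.
$$

Its first $d$ fitted coefficients equal $u^*$ at every vertex imputation and at the midpoint.

*Proof.* Choose a closed ball $D_j\subset U_j$ of positive radius with center $a_j$. Put

$$
C_j=\operatorname{conv}(D_j\cup\{q_j\})\subset U_j\cup\{q_j\},\qquad a_j'=(a_j+q_j)/2 .
$$

Both $a_j$ and $a_j'$ are interior points of $C_j$.

Since $U$ is open and connected, there is a polygonal path $u_0,\dots,u_m$ with $u_0=u_m=u^*$ and the following properties. For each $j$, it has three consecutive vertices $a_j',q_j,a_j$; call the index of the middle one *special*. Every edge not incident to a special index lies in $U$.

Use the Vandermonde design of order $m$. The points $f_{[l]}=v_l+O(\delta)$, $0\le l\le m$, are affinely independent for small $\delta$. Let $L_\delta$ be the affine map with $L_\delta(f_{[l]})=u_l$. Then $L_\delta=L_0+O(\delta)$, where $L_0(v_l)=u_l$. The set $T=L_\delta(F)$ contains every $q_j$, and Lemma B.1 provides the table. It remains to locate $L_\delta(f(\lambda))$. Let $\lambda\in(0,\infty)^m$ and let $l$ maximize $\pi_l$.

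*Case 1: $l$ is not special.* We have $\pi_l\ge1/(m+1)$. By (B.2) and (B.3), the point lies within $O(\delta)$ of

$$
\Gamma=\Bigl\{tu_i+(1-t)u_{i'}: i\text{ not special},\ |i-i'|=1,\ \tfrac1{m+1}\le t\le1\Bigr\}.
$$

This is a compact subset of $U$ that does not depend on $\delta$.

*Case 2: $l$ is special, with $u_l=q_j$.* The linear part of $L_0$ sends $e_l+e_{l+1}$ to $u_{l+1}-u_{l-1}=(a_j-q_j)/2$. If $|S|=l$ and $S\ne[l]$, then $\sigma_S-\sigma_{[l]}\ge1$. So (B.2) gives

$$
L_\delta(f_S)=q_j+\tfrac\delta2(\sigma_S-\sigma_{[l]})\{a_j+O(\delta)-q_j\},
$$

which lies in $C_j$ for small $\delta$. Also $L_\delta(f_{[l]})=q_j\in C_j$.

By (B.3), the weighted mean of $L_\delta(f_S)$ over $|S|>l$ is $a_j+O(\delta)$. The weighted mean over $|S|<l$ is $a_j'+O(\delta)$. Both lie in $C_j$ for small $\delta$. By convexity, $L_\delta(f(\lambda))\in C_j$.

For small $\delta$, all these points thus lie in the union of the $C_j$ and a compact neighborhood of $\Gamma$ inside $U$. This union is closed, so it contains $T$. ∎

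### B.4 Attaching zonotopes

In the next construction, a random missing entry disturbs the old coefficients through the variance term in (2.1). The rows are arranged so that it also shrinks the attached zonotope by more than enough to compensate.

**Lemma B.4 (Attachment).** Suppose a simple table realizes $T\subset\mathbb R^k\times\mathbb R^J$. Let $Z_j=H_j[-1,1]^{n_j}$, where each matrix $H_j$ has $k$ rows and rank $k$. Then a simple table realizes

$$
\bigcup_{(c,\rho)\in T}\Bigl(c+\sum_j\rho_jZ_j\Bigr). \tag{B.4}
$$

Its new missing entries are vectors $x_j\in[-1,1]^{n_j}$. At any completion, its first $k$ fitted coefficients are $c+\sum_j\rho_jH_jx_j$, where $(c,\rho)$ comes from the fit of the old table.

*Proof.* Write $\beta=(c,\rho,\dots)$ for the old coefficients. Add coefficients $\theta\in\mathbb R^k$, placed first, together with $s_j\in\mathbb R$ and $t_j\in\mathbb R^{n_j}$. For a small $\eta>0$, add rows with residuals

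$$
s_j-\eta\rho_j,\qquad t_{jr}-x_{jr}s_j,\qquad \theta-c-\eta^{-1}\sum_jH_jt_j .
$$

If the quadratic part of the loss vanishes, then successively $\beta$, $s$, $t$ and $\theta$ vanish. By compactness, Assumption 2.1 holds.

Fix an admissible law. Let $R(\beta)$ be the expected sum of squares of the old rows. Let $x_j$ be the mean of the $j$th new vector of entries and $\nu_j$ the sum of their variances. Put $\mu_j=\nu_j/(1+\nu_j)$. By (2.1), minimizing over $\theta$, $t$ and $s$ gives $t_j=s_jx_j$, $s_j=\eta(1-\mu_j)\rho_j$ and

$$
\theta=c+\sum_j(1-\mu_j)\rho_jH_jx_j,\qquad
\beta=\arg\min\Bigl\{R(\beta)+\eta^2\sum_j\mu_j\rho_j^2\Bigr\}.
$$

For non-random completions, $\mu=0$. This gives the stated formula and shows that $\widehat{\mathcal B}_k$ equals (B.4).

In general, let $\beta^0=(c^0,\rho^0,\dots)$ minimize $R$, so that $(c^0,\rho^0)\in T$. Put $\zeta=\sum_j\mu_j|\rho_j|$. Let $\kappa'>0$ be a uniform lower bound on the eigenvalues of the old unnormalized Gram matrices. The normal equations give

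$$
\|\beta-\beta^0\|\le\eta^2\zeta/\kappa'.
$$

The support functions $h_j$ of the $Z_j$ satisfy $0<r_0\le h_j\le r_1$ on the unit sphere, for some constants $r_0,r_1$. For every unit vector $w$,

$$
\begin{aligned}
w^T(\theta-c^0)&\le\|c-c^0\|+\sum_j|\rho_j|h_j(w)-r_0\zeta\\
&\le\sum_j|\rho_j^0|h_j(w)+\Bigl\{\frac{(1+Jr_1)\eta^2}{\kappa'}-r_0\Bigr\}\zeta .
\end{aligned}
$$

Choose $\eta$ so that the expression in braces is negative. Since the $Z_j$ are symmetric, $\theta\in c^0+\sum_j\rho_j^0Z_j$. Hence $\mathcal B_k^*$ also equals (B.4). ∎

### B.5 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Affine images of realized sets are realized, by adding exactly fitted rows as in Lemma B.1. A single point needs no missing entry. We may therefore assume that $A$ has non-empty interior in $\mathbb R^k$. Since the interior is dense, $A$ is a finite union of $k$-simplices.

Near any of its points, a $k$-simplex coincides in suitable affine coordinates with the positive orthant. Each point thus has a relative neighborhood in the simplex that is a $k$-dimensional parallelepiped. By compactness,

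$$
A=\bigcup_{j=1}^J(c_j+Z_j),\qquad Z_j=H_j[-1,1]^k,\quad H_j\text{ invertible}.
$$

Define

$$
U=\Bigl\{(c,\rho):c+\sum_i\rho_iZ_i\subset\operatorname{int}A\Bigr\},\qquad
U_j=\Bigl\{(c,\rho):c+\sum_i\rho_iZ_i\subset\operatorname{int}(c_j+Z_j)\Bigr\}.
$$

These sets are open, and $U_j\subseteq U$. Shrinking $\rho$ to zero joins any point of $U$ to the connected set $\operatorname{int}A\times\{0\}$, so $U$ is connected. The set $U_j$ is convex, because it is defined by

$$
w^Tc+\sum_i|\rho_i|h_i(w)<w^Tc_j+h_j(w)\quad\text{for all unit }w .
$$

It contains $(c_j,te_j)$ for $0\le t<1$, and $q_j=(c_j,e_j)$ is on its boundary.

Apply Lemma B.3 with any $u^*\in U$, and then Lemma B.4. In (B.4), a point of $U$ contributes a subset of $A$, and $q_j$ contributes exactly $c_j+Z_j$. The union is $A$. Lemma 2.2 gives the non-atomic law. ∎

*Proof of Corollary 4.2.* For a table, $\mathcal K$ is a Minkowski average of convex hulls of compact semialgebraic sets. Hence $\mathcal B^*_k$ is compact, connected and semialgebraic, and so is $\widehat{\mathcal B}_k$, the rational image of a box. Compact semialgebraic sets have finite triangulations (Bochnak, Coste and Roy, 1998, Theorem 9.2.1).

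Conversely, embed a finite connected complex as a polyhedron in some $\mathbb R^k$. A regular neighborhood is a compact polyhedral $k$-manifold that deformation retracts onto it (Rourke and Sanderson, 1972, Chapter 3). Its interior is connected and dense, so Theorem 4.1 applies. ∎

### B.6 Proof of Theorem 4.3

A compact Hausdorff limit of continua is connected. After rescaling, the converse follows from the upper bound, whose proof is valid for all $k\ge1$.

*Upper bound.* Let $A\subseteq[0,1]^k$ be a continuum. Divide the cube into $\lceil4\sqrt k/\varepsilon\rceil^k$ equal cells, and choose a point of $A$ in each cell that meets $A$. These points form an $\varepsilon/4$-net. Join two of them when their distance is at most $\varepsilon/2$. The graph is connected because $A$ is.

Walking around a spanning tree gives a closed path $u_0,\dots,u_m$ with $m\le2\lceil4\sqrt k/\varepsilon\rceil^k$; for a one-point net, use one degenerate edge. The path visits the whole net and stays within $\varepsilon/4$ of $A$. Let $L_0$ be the affine map with $L_0(v_l)=u_l$. By Lemma B.2, $L_0(F)$ lies within $O(\delta)$ of the path and comes within $O(\delta)$ of every vertex. So $d_{\rm H}(L_0(F),A)\le\varepsilon$ for small $\delta$, and Lemma B.1 applies.

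*Lower bound.* Put $N=\lfloor1/(30\varepsilon)\rfloor\ge2$. Traverse the grid $\{0,3,\dots,3(N-1)\}^k$ by a self-avoiding back-and-forth path in which the second coordinate varies fastest. It has $N^{k-1}(N-1)$ steps parallel to $e_2$. Replace the middle third $[z,z']$ of each such step by the detour

$$
z,\quad z+e_1,\quad z'+e_1,\quad z'.
$$

The new vertices are distinct, and each has two coordinates not divisible by three, so none lies on the old path. The result is a self-avoiding path of unit lattice edges. Scale it by $h=1/(3N)\ge10\varepsilon$ to obtain an arc $A\subset[0,1]^k$.

Suppose $d_{\rm H}(\mathcal B_k^*,A)\le\varepsilon$, with $m$ incomplete covariates. Choose points of $\mathcal B^*_k$ within $\varepsilon$ of the two ends of $A$, and join them by the curve of Proposition 3.2. Let $\Omega_i$ be the closed $\varepsilon$-neighborhood of the $i$th edge. These sets cover the curve, and $\Omega_i\cap\Omega_j=\varnothing$ when $|i-j|\ge2$.

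When the curve first reaches $\bigcup_{j>i}\Omega_j$, it is therefore in $\Omega_i\cap\Omega_{i+1}$. This set lies within $2\varepsilon$ of the common vertex of the two edges. So the curve passes within $2\varepsilon$ of all the vertices, in order.

Since $h>4\varepsilon$, its first coordinate has a local maximum strictly within each detour. A non-constant ratio of polynomials of degree at most $2m$ has at most $4m$ critical points. Hence

$$
4m\ge N^{k-1}(N-1)\ge\tfrac12N^k\ge\tfrac12(60\varepsilon)^{-k}.\qquad∎
$$

## Appendix C. Proofs for the sensitivity analysis

### C.1 Proof of Theorem 5.1

If $Z=\{a\}$, take $u^*=(a,0)$ in the proof of Theorem 4.1. By Lemmas B.3 and B.4, the first $k$ coefficients equal $a$ at all vertex imputations and at the midpoint. All their contrasts vanish.

Otherwise write $Z=a+Z_0$, with $Z_0=H_0[-1,1]^{n_0}$ and $H_0$ of rank $k$. Add $Z_0$ and a coordinate $\rho_0$ to the sums defining $U$ and $U_j$, keeping the tips $q_1,\dots,q_J$. Since $Z\subset\operatorname{int}A$, we may take $u^*=(a,e_0)$. The table still realizes $A$.

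At vertex imputations its first $k$ coefficients are $a+H_0x_0$, and at the midpoint they are $a$. By balance and orthogonality, the contrasts of the entries of $x_0$ are the columns of $2H_0$, and all others vanish. The projected zonotope is $Z$. ∎

### C.2 Proof of Theorem 5.2

Construct a closed path for each $A_r$ as in Appendix B.6, all based at one point of $A_1$. Concatenate them to obtain $u_0,\dots,u_m$ and indices $0=m_0<m_1<\dots<m_R=m$. The initial path $u_0,\dots,u_{m_r}$ stays within $\varepsilon/4$ of $A_r$, and its vertices form an $\varepsilon/4$-net of $A_r$.

Use the Vandermonde design and the affine map with $L_0(v_l)=u_l$. On the face

$$
\Lambda_r=[0,\infty]^{m_r}\times\{\infty\}^{m-m_r},
$$

only subsets of $[m_r]$ carry weight, and each $f_{[l]}$ with $l\le m_r$ is attained. By Lemma B.2, we can fix $\delta$ so that $d_{\rm H}(L_0(f(\Lambda_r)),A_r)\le\varepsilon/2$ for all $r$.

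Take coefficients $(\theta,b)$ and rows with residuals

$$
y-\eta Vb,\qquad -x_ib_i,\qquad\theta-L_0(\eta Vb).
$$

The fit is $\theta=L_0(f(\lambda))$ with $\lambda_i=x_i^2/\eta^2$. Random entries add nothing, since $x_i^2$ ranges over an interval.

Set $z_i^*=c_s$ for $m_{s-1}<i\le m_s$. At half-width $c_r$, the penalty $\lambda_i$ covers $[0,c_1^2/\eta^2]$ if $i\le m_r$. It is at least $(c_{r+1}-c_r)^2/\eta^2$ if $i>m_r$. As $\eta\to0$, the set of attainable penalties therefore converges to $\Lambda_r$ in the compact cube $[0,\infty]^m$. Uniform continuity of $f$ completes the proof. ∎

### C.3 Proof of Theorem 5.3

**Lemma C.1 (Products of rank-two perturbations).** Let $Q_l(t)=Q_l+tQ_l'$, $1\le l\le N$, be matrices of compatible sizes with $\operatorname{rank}Q'_l\le2$. For any vector $v$, the conclusion of Theorem 5.3 holds for

$$
A=\{Q_N(t_N)\cdots Q_1(t_1)v:t\in[-1,1]^N\}.
$$

*Proof.* Insert identity factors so that the last factor is constant and no two consecutive factors are non-constant. Write $\mathbb R^p$ as an orthogonal sum $E_0\oplus\dots\oplus E_N$, with $Q_l(t):E_{l-1}\to E_l$.

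For each non-constant factor, the singular value decomposition gives $Q_l'=g_1h_1^T+g_2h_2^T$. Here $g_1\perp g_2$ lie in $E_l$, $h_1\perp h_2$ lie in $E_{l-1}$, and $g_1\ne0$. Put

$$
a_l=\frac{g_1+h_2}{\|g_1+h_2\|},\qquad b_l=\|g_1+h_2\|\,(h_1+g_2).
$$

Then $a_l\perp b_l$, and the $(l,l-1)$ block of $a_lb_l^T+b_la_l^T$ is $Q_l'$. The $a_l$ are orthonormal and orthogonal to $E_N$. Choose orthonormal covariate axes that begin with the standard basis of $E_N=\mathbb R^k$ and include the $a_l$.

Fix $n\ge p+N$ with $n>2\sum_l\|b_l\|^2$. For each non-constant factor, include a row with covariates $b_l+x_la_l$ and response zero, where $x_l\in[-n\delta,n\delta]$ is missing. Let $\mathsf Q$ have $(l,l-1)$ blocks $Q_l$ and zeros elsewhere. Fill the table to $n$ rows with complete rows whose Gram matrix is

$$
n\{I-\delta(\mathsf Q+\mathsf Q^T)\}-\sum_lb_lb_l^T .
$$

This matrix is positive definite for small $\delta$. Choose the responses of these rows so that $\gamma=\delta^{-N}v\in E_0$.

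Every admissible law now has $\Sigma=I-\delta\Delta$, where $\Delta$ is block tridiagonal and uniformly bounded. Its $(l,l-1)$ block is $Q_l(t_l)+O(\delta)$, with $t_l=-\mathbb E[x_l]/(n\delta)$. In the series $\Sigma^{-1}\gamma=\sum_j\delta^{j-N}\Delta^jv$, the terms with $j<N$ have no component in $E_N$. The first $k$ coefficients are therefore

$$
Q_N(t_N)\cdots Q_1(t_1)v+O(\delta).
$$

Every $t$ is attained by a non-random completion. Letting $\delta\to0$ proves the lemma. ∎

It remains to approximate the sets in Theorem 5.3 by such products. Carrying one constant coordinate allows any affine map at the end.

*Circles.* Identify $\mathbb R^2$ with $\mathbb C$ and take

$$
\prod_{l=1}^N\{1+\mathrm i\,t_l\tan(\pi/N)\}.
$$

The modulus lies between $1$ and $\cos^{-N}(\pi/N)$, which tends to $1$. Every argument is attained.

*Star-shaped sets.* Let $A$ be star-shaped about $z_0$, and let $z_1,\dots,z_J$, with $J\ge2$, be a fine net of $A$. Start from $w=e_1\in\mathbb R^J$. For $j=1,\dots,J-1$, copy $w_j$ into $w_{j+1}$, and then multiply the pair $(w_j,w_{j+1})$ by $q\ge2$ matrices $\operatorname{diag}(s,1-s)$, each with its own $s\in[0,1]$. These are perturbations of rank two.

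After stage $j$, we have $w_jw_{j+1}\le4^{-q}$. No later value of a coordinate beyond $j$ exceeds the current $w_{j+1}$. Thus at most one final coordinate exceeds $2^{-q}$, and all lie in $[0,1]$. Every point $te_j$ with $0\le t\le1$ is attained, by taking all but one of the parameters $s$ in $\{0,1\}$.

As $q\to\infty$, the image under $w\mapsto z_0+\sum_jw_j(z_j-z_0)$ therefore tends to $\bigcup_j[z_0,z_j]$. This set lies in $A$ and contains the net. ∎
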